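# Learnable but Not Revisable: Conditional Lower Bounds for Theory Revision with Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a class of theories can be learned efficiently with membership and equivalence queries, can a large theory with few errors be repaired with few queries? Under hardness assumptions, we show that the answer is no for three classical classes, whatever efficiently evaluable hypotheses are allowed.

The main result concerns deterministic finite automata (DFAs). Suppose a polynomial-time algorithm revises $n$-state DFAs having $e$ wrong transitions with $(n+L)^{1-\varepsilon}\,\mathrm{poly}(e)$ queries, where $L$ is the length of the longest counterexample and $\varepsilon>0$. Then DFAs are PAC-learnable from random examples alone, and so RSA can be inverted. This holds even if the algorithm is told which transitions are wrong. The proof uses counterexamples of length nearly $n$.

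Similarly, revising size-$s$ decision trees over $n$ variables in polynomial time with $s^{1-\varepsilon}\,\mathrm{poly}(e,n)$ queries would make decision trees PAC-learnable from random examples alone. For threshold functions with large weights, we prove a lower bound for deletions only, assuming that sparse subset sums are pseudorandom.

## 1. INTRODUCTION

A student gets back a homework solution, a very large automaton. The grader has circled a few arrows in red, but has not said where they should point. The student may ask whether any given word is in the intended language. She may also resubmit, and will then be shown a word on which the new answer is wrong. Angluin's algorithm [2] would let her discard her work and start over, at a cost of polynomially many questions in the number of states. Surely, with almost every arrow known to be right, she can manage with far fewer.

That expectation is the premise of *theory revision*. Sloan and Turán [26] made it precise: the number of queries should be polynomial in the number $e$ of errors and polylogarithmic in the size of the theory. Goldsmith and Sloan [11] gave revision algorithms for restricted Horn and DNF formulas, and closed by asking for revision algorithms for DFAs. Finite automata appear again among the open problems of the survey [14].

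We show that the student cannot get by with many fewer questions than there are states, unless she can break RSA. More precisely, fix $\varepsilon>0$ and consider polynomial-time revision algorithms.

- **Automata (Theorem 6).** If $(n+L)^{1-\varepsilon}\,\mathrm{poly}(e)$ queries suffice for $n$-state DFAs with counterexamples of length at most $L$, then DFAs are PAC-learnable without queries.
- **Decision trees (Theorem 10).** If $s^{1-\varepsilon}\,\mathrm{poly}(e,n)$ queries suffice for size-$s$ trees over $n$ variables in which $e$ nodes test the wrong variable, then decision trees are PAC-learnable without queries.
- **Threshold functions (Theorem 12).** If $n^{1-\varepsilon}\,\mathrm{poly}(e)$ queries suffice for threshold functions with $n$ variables, $n$-bit weights and $e$ deleted variables, then sparse subset sums can be distinguished from random numbers.

All three classes can be learned from scratch in polynomial time with queries [2, 5, 21]. Under the corresponding assumptions, then, learnability does not imply revisability. For automata the bound is close to the $O(n\log n)$ bits that describe the entire target.

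### 1.1 More details about the model

Our bounds cover randomized algorithms and arbitrary efficiently evaluable hypotheses. The final hypothesis need not be close to the initial theory, or even be of the same type. As usual, the oracle chooses the counterexamples.

At this level of generality a hardness assumption is needed. A theory of size $s$ has only $s^{O(e)}$ revisions with $e$ edits, when the size counts the variables as well. The halving algorithm [20] therefore finds the target with $O(e\log s)$ equivalence queries, in time $s^{O(e)}$. If $\mathrm{P}=\mathrm{PP}$, its majority votes can be evaluated in polynomial time. Our results say that the gap between this logarithmic bound and what is achievable in polynomial time is very large.

### 1.2 Related work

Mooney [22] showed that small syntactic distance gives small sample complexity, without addressing running time. Efficient query algorithms are known for several classes of formulas, including restricted Horn, read-once and parity formulas [11, 12, 13, 26], and threshold functions with 0/1 weights [25].

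The closest earlier negative result is that of Sloan and Turán [26], who gave a monotone DNF for which one revision costs linearly many queries. Their bound is unconditional, but it depends on restricting the hypotheses, since for $e=1$ the halving algorithm runs in polynomial time. We know of no earlier lower bound of our kind, with unrestricted hypotheses, for the classes studied here.

In verification, revising an automaton is called *adaptive* automata learning [9, 15, 18]. Large savings are observed in experiments, but the worst-case query bound of Kruger, Junges and Rot [18], for example, is polynomial in the number of states. Theorem 6 limits what any such method can guarantee.

Angluin and Kharitonov [3] used digital signatures to make membership queries useless for several classes. That method does not apply to DFAs or decision trees, which are learnable with such queries. We disable membership queries only for a learner that asks fewer of them than the size of the theory, and this step needs no cryptography. Our device for detecting altered words is similar in spirit to algebraic manipulation detection codes [6].

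Gaps between computational and information-theoretic sample complexity were shown for specially constructed classes by Decatur, Goldreich and Ron [7] and by Servedio [24]. Two of our tools are known: the passage from refutation to learning (Lemma 2) is due to Vadhan [27], and small universal trees (Lemma 8) appear in [10]. We include short proofs of both.

### 1.3 Unrelated work

Automatic grading systems compute corrections to a student's automaton when the correct language is given explicitly [1, 16]. That is the grader's problem. Ours is the student's, who reaches the correct language only through queries.

## 2. DEFINITIONS AND NOTATION

Logarithms are to base 2, and $\mathbb{Z}_p=\{0,\dots,p-1\}$ with arithmetic modulo $p$. The $t$-th bit of $x$ is $x[t]$.

We use one kind of edit for each class.

- For a DFA, an edit redirects one transition. The alphabet has two letters unless stated otherwise, and size is the number of states.
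- For a decision tree, an edit changes the variable tested at one node. Size is the number of leaves.
- For a threshold function $\sum_{i=1}^n w_ix_i\ge w_0$, whose coefficients are integers of at most $n$ bits, an edit deletes a variable by fixing it to 0.

Allowing further kinds of edits would only make revision harder.

A *revision algorithm* receives an initial theory and a bound $e\ge2$. The target can be obtained from the initial theory by at most $e$ edits. A query $\mathrm{MQ}(x)$ returns the value of the target on $x$. A query $\mathrm{EQ}(h)$ either confirms that $h$ is equivalent to the target or returns an instance on which they differ. A hypothesis $h$ is any string, interpreted by a fixed polynomial-time evaluator.

For every target and every legal choice of counterexamples, the algorithm must ask a correct equivalence query with probability at least $2/3$. Following the usual convention, bounds on time and queries must hold at every moment, with $L$ the length of the longest counterexample received so far.

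We call the algorithm *sublinear* if its time is polynomial in its input size, $e$ and $L$, and there are constants $0<\varepsilon<1$ and $C\ge1$ for which its number of queries is at most the following.

| Initial theory | Queries |
|---|---|
| DFA with $n$ states | $(n+L)^{1-\varepsilon}e^C$ |
| decision tree of size $s$ over $n$ variables | $s^{1-\varepsilon}(en)^C$ |
| threshold function of $n$ variables | $n^{1-\varepsilon}e^C$ |

A polynomial-time algorithm whose query bound is polynomial in $e$ and polylogarithmic in the other parameters is certainly sublinear.

**LEMMA 1.** *A randomized procedure interacts with the holder of a secret for at most $Q$ rounds. In each round it may make one guess at the secret, and it receives one of at most $r\ge2$ possible replies. Suppose the secret is independent of the procedure's coins and takes no value with probability above $\mu$. Then some guess is right with probability at most $r^Q\mu$.*

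PROOF. Fix the coins. The procedure is now a tree with at most $1+r+\dots+r^{Q-1}\le r^Q$ nodes at which a guess is made. It can succeed only if the secret is among these guesses. □

A class is *PAC-learnable* if a polynomial-time algorithm learns its size-$k$ members under every distribution on $\{0,1\}^m$, from random examples alone, with circuits as hypotheses.

A *refuter* for a class is a randomized $\mathrm{poly}(m,k)$-time algorithm that receives $p=p(m,k)$ pairs $(x_j,\lambda_j)\in\{0,1\}^m\times\{0,1\}$, indexed by $j\in\mathbb{Z}_p$. Here $p$ is polynomially bounded and efficiently computable. For every choice of the $x_j$, it must

1. accept with probability at least $2/3$ if $\lambda_j=c(x_j)$ for all $j$, for some $c$ in the class of size at most $k$;
2. accept with probability at most $1/3$ if the $\lambda_j$ are independent uniform bits.

**LEMMA 2** (Vadhan [27]). *A class that has a refuter is PAC-learnable.*

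PROOF. Draw the $x_j$ independently from the example distribution. Let $P_i$ be the acceptance probability when the labels with $j<i$ are correct and the others are random. Then $P_p-P_0\ge1/3$.

To predict the label of $x$, choose $i\in\mathbb{Z}_p$ and a bit $\beta$ at random. Put $(x,\beta)$ in position $i$, correctly labeled examples before it, and randomly labeled examples after it. Predict $\beta$ if the refuter accepts, and $1-\beta$ otherwise. For a given $i$ this is right with probability $1/2+P_{i+1}-P_i$, so the average advantage over $1/2$ is at least $1/(3p)$.

Fixing all random choices except $x$ gives a circuit. With probability at least $1/(3p)$, its advantage is at least $1/(6p)$. Repeating and testing on fresh examples gives a weak learner, and boosting [23] completes the proof. □

## 3. REVISING FINITE AUTOMATA

We turn a revision algorithm REV into a refuter. Given $x_0,\dots,x_{p-1}\in\{0,1\}^m$, we build a large initial automaton that stores these strings. A few edits make it run an unknown $k$-state automaton $c$ on the stored string whose index is named by the input word. If REV needs far fewer than $p$ queries, it predicts labels that it has not seen.

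There are two obstacles. First, all $p$ computations must share the same few edited transitions, and a DFA that crosses a given transition forgets its past. We store the index in the *time* at which the transition is crossed.

Second, membership queries normally let a learner walk to an edited transition and explore what follows it. We hide the crossing time with a secret offset $\rho$. We also scramble the index afresh at each stage, so that a word with altered timing is rejected for nearly every $\rho$.

### The automata

Let $p$ be a prime. The computation has stages $0,\dots,m+2$. Those in $G=\{1,\dots,m\}\cup\{m+2\}$ are *gated*. For $t\in G$ let $\sigma_t$ be a permutation of $\mathbb{Z}_p$, and let $\sigma_0$ and $\sigma_{m+1}$ be the identity.

The alphabet is $\{a,b\}$. There are states $\mathsf{start}$, $\mathsf{accept}$ and $\mathsf{dead}$, and $\mathsf{accept}$ is the only accepting state. For $q\in\{1,\dots,k\}$ and a *counter* $u\in\mathbb{Z}_p$, there are also

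- *ring* states $R_t(q,u)$, for $0\le t\le m+2$;
- *chain* states $C_t(q,\beta,u)$, for $t\in G$ and $\beta\in\{0,1\}$.

The letter $a$ decrements the counter:

$$R_t(q,u)\xrightarrow{a}R_t(q,u-1),\qquad C_t(q,\beta,u)\xrightarrow{a}C_t(q,\beta,u-1)\ \text{ if }u\ne0 .$$

The letter $b$ moves from a ring to the next stage. For $y\in\mathbb{Z}_p$,

$$R_{t-1}(q,\sigma_{t-1}(y))\xrightarrow{b}
\begin{cases}
C_t(q,x_y[t],\sigma_t(y)) & 1\le t\le m,\\
R_{m+1}(q,y) & t=m+1,\\
C_{m+2}(q,0,\sigma_{m+2}(y)) & t=m+2.
\end{cases}$$

Finally, $R_{m+2}(q,0)\xrightarrow{b}\mathsf{accept}$. Every other transition leads to $\mathsf{dead}$. This is the initial automaton $A_0$. It depends only on $k$, the $x_j$ and the $\sigma_t$.

The *gates* are the $b$-transition out of $\mathsf{start}$ and the $a$-transitions out of the states $C_t(q,\beta,0)$. Let $c$ be a DFA over $\{0,1\}$ with states $1,\dots,k$, start state 1, transition function $\delta$ and accepting set $F$. For $\rho\in\mathbb{Z}_p$, the automaton $A[c,\rho]$ is obtained from $A_0$ by redirecting gates as follows:

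$$\begin{aligned}
\mathsf{start}&\xrightarrow{b}R_0(1,\rho),\\
C_t(q,\beta,0)&\xrightarrow{a}R_t(\delta(q,\beta),-1) &&\text{for }1\le t\le m,\\
C_{m+2}(q,\beta,0)&\xrightarrow{a}R_{m+2}(q,-1-\sigma_{m+2}(\rho)) &&\text{for }q\in F.
\end{aligned}$$

The numbers of gates and of states are

$$e=2k(m+1)+1,\qquad n=pk(3m+5)+3\le 2ep .$$

Note that $e$ does not depend on $p$.

### The words

A word is *well formed* if it is

$$w=b\,a^{\ell_0}\,b\,a^{\ell_1}\,b\cdots b\,a^{\ell_{m+2}}\,b,\qquad\text{with }\ell_t\ge1\text{ for all }t\in G .$$

It is *clean* if, in addition, $p$ divides $\ell_0+\ell_{m+1}$ and $p$ divides $\ell_t$ for all $t\in G$. The other well-formed words are *tampered*.

For $j\in\mathbb{Z}_p$, let $w_j$ be the clean word with $\ell_0=p-j$, $\ell_{m+1}=j$, and $\ell_t=p$ for $t\in G$. Its length is $(m+2)p+m+4\le2ep$.

Define $\tau_t(y)=\sigma_t^{-1}(\sigma_t(y)-1)$. To a well-formed word $w$ we associate the permutation

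$$\pi_w=\tau_{m+2}^{\ell_{m+2}}\circ\cdots\circ\tau_1^{\ell_1}\circ\tau_0^{\ell_0}.$$

It depends on neither $c$ nor $\rho$.

**Algorithm 1** REFUTEDFA. The parameter $Q$ is a query budget.

```
1: Choose ρ and the σ_t (t ∈ G) independently and uniformly; build A_0
2: Set λ'_j = λ_{ρ+j} for all j ∈ Z_p
3: Run REV on (A_0, e), for at most Q queries and at most its time bound:
4:    on MQ(w): answer λ'_{−ℓ_0} if w is clean, and 0 otherwise
5:    on EQ(h): if h(w_j) = λ'_j for all j then accept
6:              else return the first w_j with h(w_j) ≠ λ'_j
7: if π_w(ρ) = ρ for some tampered w queried in Line 4 then accept
8: reject
```

The next lemma shows that Line 7 catches every wrong answer given in Line 4.

**LEMMA 3.** *The automaton $A[c,\rho]$ has the following properties.*

(a) *It rejects every word that is not well formed.*

(b) *It accepts a well-formed word $w$ only if $\pi_w(\rho)=\rho$.*

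(c) *Its value on a clean word is $c(x_{\rho-\ell_0})$.*

PROOF. An accepting run begins with $b$, advances one stage with each further $b$, and ends on entering $\mathsf{accept}$. Each gated stage is entered in a chain state, where $b$ leads to $\mathsf{dead}$. So the run must cross a gate in that stage, and in particular must read an $a$. This proves (a).

For (b), put $y_{-1}=\rho$ and $y_t=\tau_t^{\ell_t}(y_{t-1})$. We claim that an accepting run enters stage $t$ with counter $\sigma_t(y_{t-1})$. This holds for $t=0$. In a stage $t\le m+1$, every $a$ decrements the counter, including the one that crosses the gate. The stage therefore ends in a ring state with counter $\sigma_t(y_{t-1})-\ell_t=\sigma_t(y_t)$. The next $b$ changes this to $\sigma_{t+1}(y_t)$, which proves the claim.

In stage $m+2$ the gate subtracts a further $\sigma_{m+2}(\rho)$. The final counter is thus $\sigma_{m+2}(y_{m+2})-\sigma_{m+2}(\rho)$. Acceptance requires it to be 0, so $\pi_w(\rho)=y_{m+2}=\rho$.

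For (c), a clean word has $\ell_t\ge p$ in every gated stage, which is enough to reach and cross the gate from any counter value. Also $y_0=\dots=y_m=\rho-\ell_0$. Hence stages $1,\dots,m$ apply $\delta$ to the successive bits of $x_{\rho-\ell_0}$. If $c$ rejects this string, the last gate leads to $\mathsf{dead}$. Otherwise $y_{m+1}=y_{m+2}=\rho$, so the final counter is 0 and the word is accepted. □

From now on let $d=\lceil(m+5)\log p\rceil$.

**LEMMA 4.** *With probability at least $1-1/p$ over the $\sigma_t$, the permutation $\pi_w$ has at most $d$ fixed points for every tampered word $w$.*

PROOF. We may assume $d<p$. Since $\tau_t^p$ is the identity, $\pi_w$ depends only on the residues of the $\ell_t$ modulo $p$. There are $p^{m+3}$ residue vectors. Fix one that belongs to a tampered word.

If $\ell_t\equiv0$ for all $t\in G$, then $\pi_w$ is translation by $-(\ell_0+\ell_{m+1})\not\equiv0$, and it has no fixed point.

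Otherwise pick $t\in G$ with $\ell_t\not\equiv0$, and condition on all the permutations except $\sigma_t$. Because $p$ is prime, translation by $-\ell_t$ is a $p$-cycle. Its conjugate $\gamma=\tau_t^{\ell_t}$ is therefore uniform among the $(p-1)!$ cycles of length $p$. We have $\pi_w=\alpha\circ\gamma\circ\alpha'$ for fixed permutations $\alpha$ and $\alpha'$.

Requiring $\pi_w$ to fix $d$ given points prescribes $d$ arcs of $\gamma$. If these arcs contain a cycle, no $p$-cycle extends them. If not, they divide $\mathbb{Z}_p$ into $p-d$ paths, and exactly $(p-d-1)!$ cycles of length $p$ extend them. So the probability of $d$ or more fixed points is at most

$$\binom pd\frac{(p-d-1)!}{(p-1)!}=\frac{p}{(p-d)\,d!}\le p\,2^{-d}\le p^{-(m+4)} .$$

A union bound over the residue vectors finishes the proof. □

**LEMMA 5.** *Let $p\ge11$ be prime.*

(a) *If $Q\le p/(6d)$ and the labels are independent and uniform, then* REFUTEDFA *accepts with probability at most $1/3$.*

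(b) *Suppose $Q$ is at least the query bound of* REV *for $n$ states, $e$ edits and $L\le2ep$. If $\lambda_j=c(x_j)$ for all $j$, for a DFA $c$ with at most $k$ states, then* REFUTEDFA *accepts with probability at least $2/3$.*

PROOF. (a) The vector $\lambda'$ is uniform and independent of $\rho$. The simulated run of REV is determined by $\lambda'$, the $\sigma_t$ and the coins of REV, and these are jointly independent of $\rho$. Hence, when the conclusion of Lemma 4 holds, Line 7 accepts with probability at most $Qd/p\le1/6$.

Line 5 accepts only if a vector $(h(w_j))_j$ equals $\lambda'$. Each reply to REV is specified by a bit or by an index $j$. By Lemma 1, this has probability at most $p^Q2^{-p}$. Since $d\ge6\log p$, we have $p^Q\le2^{p/36}$. The total is at most $1/p+1/6+2^{-p/2}\le1/3$.

(b) Pad $c$ to exactly $k$ states, and fix $\rho$ and the $\sigma_t$. Consider a legal oracle for the target $A[c,\rho]$ that returns the first misclassified $w_j$ whenever there is one. By Lemma 3(c), the target's value on $w_j$ is $\lambda'_j$.

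By Lemma 3, the simulation agrees with this oracle until either Line 5 accepts or REV queries a tampered word with $\pi_w(\rho)=\rho$. Both events lead to acceptance. Until one of them occurs, all counterexamples have length at most $2ep$, so REV stays within the budgets of Line 3. With probability at least $2/3$, REV asks the legal oracle a correct equivalence query, and by then one of the two events has occurred. □

**THEOREM 6.** *If DFAs have a sublinear revision algorithm, then DFAs are PAC-learnable. This holds even if the algorithm is also given a list of $e$ transitions that contains all the edited ones.*

PROOF. We have $n+L\le4ep$, so $Q=\lfloor4e^{C+1}p^{1-\varepsilon}\rfloor$ meets the condition of Lemma 5(b). Also $d\le2e\log p$, so the condition of Lemma 5(a) holds once

$$p^{\varepsilon}\ge48\,e^{C+2}\log p .$$

There is such a prime $p\ge11$ of magnitude polynomial in $e$, and hence in $m$ and $k$. It can be found by trial division. With this $p$, Algorithm 1 is a polynomial-time refuter, and Lemma 2 applies. The list of gates depends on neither $c$ nor $\rho$, so it may be given to REV. □

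The list can be made exact. Add a second rejecting sink, and in $A[c,\rho]$ send to it the gates that would otherwise stay directed to $\mathsf{dead}$. The language is unchanged, and now every gate is edited.

Kearns and Valiant [17] proved that PAC-learning DFAs, with any polynomially evaluable hypotheses, gives probabilistic polynomial-time algorithms for inverting RSA, factoring Blum integers and recognizing quadratic residues.

**COROLLARY 7.** *If any one of these three problems is hard for probabilistic polynomial time, then DFAs have no sublinear revision algorithm. In particular, no polynomial-time algorithm revises them with $\mathrm{poly}(e,\log n,\log L)$ queries.*

### Two extensions

*Minimal initial automata.* Our $A_0$ has unreachable states, but the theorem does not depend on this. Over three letters $\{a,b,\#\}$ it holds for minimal initial automata. Let $s_1,\dots,s_{n-1}$ be the states other than $\mathsf{dead}$. Add states $I_1,\dots,I_{n-1}$ and $O_0,\dots,O_{n-1}$, with $O_0$ accepting, and set

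$$\mathsf{start}\xrightarrow{a}I_1,\quad I_i\xrightarrow{a}I_{i+1},\quad I_i\xrightarrow{b}s_i,\quad s_i\xrightarrow{\#}O_i,\quad O_i\xrightarrow{a}O_{i-1},$$

wherever the indices exist. All other new transitions lead to $\mathsf{dead}$.

Every state is now reachable. Only $s_i$ accepts $\#a^i$. Among the remaining states only $I_i$ accepts $b\#a^i$, and $O_i$ accepts exactly $a^i$. So the automaton is minimal. Two more edits, sending the $a$-transitions of $\mathsf{start}$ and $O_1$ to $\mathsf{dead}$, recover the same target languages as before. Only the constants in the proof change.

*Approximate revision.* It is enough that REV proposes a hypothesis that is right on three quarters of the words $w_j$. Change Line 5 to accept on this much agreement. By Hoeffding's inequality, a fixed guess achieves it against random labels with probability at most $\exp(-p/8)$. There are at most $2^{p/36}$ possible guesses, so Lemma 5(a) still holds for large $p$.

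## 4. REVISING DECISION TREES

For trees, the initial theory can recognize the given examples directly and reject everything else. What we need in addition is a fixed top part whose tests can be changed to imitate any small tree.

All trees here are rooted, and every internal node has two children. A tree $U$ *hosts* $V$ if $V$ can be obtained from $U$ by swapping children and by *bypassing* nodes, that is, replacing a node by one of its two subtrees.

**LEMMA 8** (see [10]). *For every $k$, one can construct in polynomial time a tree with at most $4k^2$ leaves that hosts every tree with at most $k$ leaves.*

PROOF. A *context* is a tree with one distinguished leaf, its hole. Hosting a context must preserve the hole. Write $P[X]$ for the context $P$ with $X$ put in its hole, and $(X,Y)$ for a root with subtrees $X$ and $Y$. Let $U_0$ be a leaf, let $P_0$ be a hole, and set

$$U_{i+1}=P_i[(U_i,U_i)],\qquad P_{i+1}=P_i[(U_{i+1},P_i)] .$$

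We show by induction that $U_i$ hosts all trees with at most $2^i$ leaves, and that $P_i$ hosts all contexts with fewer than $2^i$ ordinary leaves. This is clear for $i=0$. Since $U_{i+1}$ hosts $U_i$ and $P_{i+1}$ hosts $P_i$, only the new sizes need attention.

Take a tree with more than $2^i$ and at most $2^{i+1}$ leaves. Choose a deepest node with more than $2^i$ leaves below it. Its two subtrees are hosted by $U_i$, and the context above it is hosted by $P_i$.

Next take a context with at least $2^i$ and fewer than $2^{i+1}$ ordinary leaves. Walk from the root toward the hole, counting the leaves in the side subtrees. Stop at the first node where the count reaches $2^i$. Its side subtree is hosted by $U_{i+1}$, and the contexts above and below it are hosted by $P_i$.

Let $u_i$ and $v_i$ count the ordinary leaves of $U_i$ and $P_i$. Then $u_{i+1}=v_i+2u_i$ and $v_{i+1}=2v_i+u_{i+1}$, so $u_i+v_i=4^i$. Take $i=\lceil\log k\rceil$. □

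For $x\in\{0,1\}^m$, let $\hat x=(0,1,x,\bar x)$, where $\bar x$ is the bitwise complement. This is an assignment to $n=2m+2$ variables. Let $M$ be the trie that accepts exactly $\hat x_0,\dots,\hat x_{p-1}$. It is a decision tree with at most $pn+1$ leaves.

To form the initial tree $T_0$, take the tree of Lemma 8 and replace each leaf by an *output node*. The 0-child of an output node is a leaf labeled 0, and its 1-child is a copy of $M$. All internal nodes outside the copies of $M$ test the first variable. There are at most $e=8k^2$ of these *top nodes*. The size of $T_0$ is $s\le4k^2(pn+2)\le epn$.

**LEMMA 9.** *For every decision tree $c$ with at most $k$ leaves, the tests at the top nodes of $T_0$ can be changed so that the result has value $c(x_j)$ on each $\hat x_j$ and value 0 elsewhere.*

PROOF. Fix a way of hosting the shape of $c$. At a surviving internal node, test the variable that $c$ tests there, or its complemented copy if the children were swapped. At a bypassed node, test whichever of the two constant coordinates leads to the retained child. At the output node for a leaf of $c$, test the constant coordinate equal to that leaf's label.

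Now $\hat x_j$ reaches a copy of $M$ exactly when $c(x_j)=1$. Any other assignment ends at a leaf labeled 0, wherever the top nodes send it. □

**Algorithm 2** REFUTETREE.

```
1: Run REV on (T_0, e), for at most Q queries and at most its time bound:
2:    on MQ(z): answer λ_j for the first j with z = x̂_j, or 0 if there is none
3:    on EQ(h): if h(x̂_j) = λ_j for all j then accept
4:              else return the first x̂_j with h(x̂_j) ≠ λ_j
5: reject
```

**THEOREM 10.** *If decision trees have a sublinear revision algorithm, then decision trees are PAC-learnable.*

PROOF. On $T_0$, the algorithm makes at most $Q=\lfloor(en)^{C+1}p^{1-\varepsilon}\rfloor$ queries. Neither $e$ nor $n$ depends on $p$, so we can choose $p$ polynomial in $m$ and $k$ with $Q\log p\le p-2$.

If the labels come from a tree of size at most $k$, then every answer is legal for the target of Lemma 9. Algorithm 2 therefore accepts with probability at least $2/3$. If the labels are random, then by Lemma 1 it accepts with probability at most $p^Q2^{-p}\le1/4$. So it is a refuter, and Lemma 2 applies. □

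The classical PAC algorithm for decision trees takes quasipolynomial time [8]. A polynomial-time one would learn every function of $\log m$ out of $m$ variables, a problem whose hardness has been proposed as a basis for cryptography [4].

## 5. REVISING THRESHOLD FUNCTIONS

Our last bound uses deletions only. It rests on the following *sparse subset-sum problem*. We are given $u_1,\dots,u_N\in\{0,\dots,2^N-1\}$, an integer $k$, and a number $v$ modulo $2^N$. We must decide whether $v$ is uniform, or is $\sum_{i\in S}u_i \bmod 2^N$ for a uniformly random $k$-element set $S$.

We know of no polynomial-time algorithm for random $u_i$ and $k=N^{\eta}$, for any fixed $0<\eta<1$. The polynomial-time guarantee for the lattice attack of Lagarias and Odlyzko [19] requires numbers with on the order of $N^2$ bits. Still, hardness of this problem is a less standard assumption than those of Corollary 7.

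Let $e=k+1$, $H=2^{2N}$ and $U=\sum_iu_i$. We use $n=3N$ variables: $y_1,\dots,y_N$ and the $2N$ bits of an integer $z<H$. The initial function $f_0$ is

$$\sum_{i=1}^N(H+u_i)\,y_i+z\ \ge\ (N-e)H+U .$$

For large $N$, its coefficients have at most $n$ bits.

**LEMMA 11.** *Delete the variables $y_i$ with $i\in D$, where $|D|=e$. The resulting function is true exactly when $y_i=1$ for all $i\notin D$ and $z\ge\sum_{i\in D}u_i$.*

PROOF. If $y_i=0$ for some $i\notin D$, the left side is at most $(N-e-1)H+U+z$, which is too small. Otherwise it equals $(N-e)H+U-\sum_{i\in D}u_i+z$. □

Binary search finds a number $\theta<H$ with $2N$ questions of the form "is $z\ge\theta$?". Given a hypothesis $h$, run this search using $h(\mathbf 1,z)$ as the answers, where $\mathbf 1$ is the all-ones vector. It visits points $z_1,\dots,z_{2N}$ and ends with a value $\theta_h$, all determined by $h$. If $\theta_h\ne\theta$, then one of these answers was wrong for $\theta$.

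**Algorithm 3** TESTSUM.

```
1: Choose i* ∈ {1,…,N} and g ∈ {0,…,k} independently and uniformly
2: θ = ((v + u_{i*}) mod 2^N) + g·2^N
3: Run REV on (f_0, e), for at most Q queries and at most its time bound:
4:    on MQ(y,z): if y is all ones then answer whether z ≥ θ
5:                else mark the first i with y_i = 0, and answer 0
6:    on EQ(h): if θ_h = θ then accept
7:              else return (1, z_j) for the first wrongly answered z_j
8: accept if i* is marked; otherwise reject
```

**THEOREM 12.** *Suppose threshold functions have a sublinear revision algorithm for deletions. Then there are $\eta>0$ and a polynomial-time algorithm that solves the sparse subset-sum problem with distinguishing advantage at least $1/(2(k+1)^2)$, for all large $N$, all $1\le k\le N^\eta$, and all $u_1,\dots,u_N$.*

PROOF. Let $\eta=\varepsilon/(C+3)$ and $Q=\lfloor(3N)^{1-\varepsilon}e^C\rfloor=O(N^{1-3\eta})$.

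Suppose first that $v$ is uniform. Then $\theta$, and with it the whole run of REV, is independent of $i^*$. So Line 8 accepts with probability at most $Q/N$. By Lemma 1, Line 6 accepts with probability at most $(2N)^Q2^{-N}$. The sum is $O(N^{-3\eta})=o(1/e^2)$.

Now suppose that $v$ is the sum over a random set $S$. Let $E$ be the event that $i^*\notin S$ and that $\theta$ equals the integer $\sum_{i\in D}u_i$, where $D=S\cup\{i^*\}$. When $i^*\notin S$, exactly one value of $g$ gives this equality. So $\Pr[E]=(1-k/N)/e$.

Condition on $E$ and on $D$. Then $i^*$ is uniform in $D$ and independent of the run of REV. By Lemma 11, all answers are legal for the target with $D$ deleted, until an element of $D$ is marked. Hence, with probability at least $2/3$, either Line 6 accepts or some element of $D$ is marked. In the latter case $i^*$ is marked with probability at least $1/e$.

The acceptance probability is therefore at least $\frac23(1-k/N)/e^2$. For large $N$, this exceeds the acceptance probability in the uniform case by at least $1/(2e^2)$. □

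## 6. CONCLUSIONS, FUTURE WORK

A nearly correct theory leaves little information to be found, but that information may be expensive to extract. For automata and decision trees, a polynomial-time revision algorithm with a sublinear number of queries would learn the whole class with no queries at all. General guarantees for revising these classes must therefore rest on something beyond a small number of errors.

Our hard automata need long counterexamples, chosen by the oracle. Theorem 6 does not exclude query bounds polynomial in $e$, $L$ and $\log n$, and it says nothing about teachers who always give a shortest counterexample.

Two questions remain. Is revising a decision tree hard when the only edit is to replace a node by one of its subtrees? And can the bound for threshold functions be based on a standard lattice assumption?
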